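\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}{\noindent\underline{proof.} }
\newcommand{\eop}{$\;\;\Box$\medskip}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{On a Minimum $l_1$ Norm Estimator of Complex Exponentials Attaining the Cram\'er--Rao Rate, with Unknown Design Matrix and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimation of $p$ undamped complex exponentials from $n$ noisy samples is considered when neither the frequencies nor the noise level are known. Signal and noise are represented in the same Fourier dictionary, and the representation of minimum $l_1$ norm which fits the data exactly is selected. The total mass that this solution spends on the noise diverges with $n$. It is proved that this mass does not concentrate. If the frequencies are $5/n$ cycles per sample apart and the noise is white and Gaussian with variance $\sigma^2$, the mean error per component is at most $C\sigma/\sqrt n$, for every $p$ and all amplitudes. If the noise only has bounded covariance, one logarithm is lost. For fixed $p$, or for any $p$ at separation of order $\log(2p)/n$, the largest peaks of the solution estimate amplitudes and frequencies at the Cram\'er--Rao rates, as soon as the amplitudes exceed a multiple of the detection threshold. For Gaussian moving average noise the error adapts to the spectral density at the frequency being estimated. The bounds extend to every value of a regularization parameter, while earlier ones need that parameter to exceed the noise and carry a factor $\sqrt{\log n}$.
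\end{abstract}

\section*{Introduction}

Sums of complex exponentials are a basic model in spectroscopy, radar and communications. Let us consider the data
\begin{equation}
d_k=\sum_{j=1}^p\xi_jz_j^k+\epsilon_k,\qquad k=0,\dots,n-1,\qquad z_j=e^{i\theta_j},\quad \xi_j\in\mathbb{C}. \label{model}
\end{equation}
If the nodes $z_j$ are known, this is a linear model $d=V\xi+\epsilon$ with a Vandermonde design matrix. For white noise of variance $\sigma^2$ the least squares estimator then has mean square error
$$MSE_{LS}=\sigma^2\,\mathrm{tr}\,(V^*V)^{-1}\ge p\sigma^2/n .$$
Usually the nodes have to be estimated too. For one exponential in Gaussian noise the Cram\'er--Rao bound on the variance of the frequency is $6\sigma^2/(|\xi_1|^2n(n^2-1))$ \cite{rb}.

Barone and Lari \cite{bl} proposed to write the noise as $V_e\eta$, for a given matrix $V_e$, and to take the solution of $d=V\xi+V_e\eta$ with the smallest $l_1$ norm. Their theory concerns a known design matrix. In their simulations, however, $V_e$ is an oversampled Fourier matrix, and the method still works when the nodes are only estimated. It works better when the estimates are read from the largest entries of the whole solution, including the entries meant for the noise. This suggests that a fine enough noise dictionary could do the entire job, with no design matrix and no noise level supplied. The aim of this work is to prove that this is true for undamped exponentials.

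Let $\Omega$ be a closed subset of the unit circle $\T$, and let $\|\mu\|$ be the total variation of a complex measure on $\Omega$. We consider
\begin{equation}
\hm\in\mathrm{argmin}\Big\{\|\mu\|\;:\;\int z^k\,d\mu=d_k,\;\;k=0,\dots,n-1\Big\}. \label{bp}
\end{equation}
When $\Omega$ consists of the nodes and a regular grid, this is the program of \cite{bl}. When $\Omega=\T$ it uses nothing but the data. We regard it as the case $\lambda=0$ of
\begin{equation}
\hm\in\mathrm{argmin}\Big\{\frac1{2n}\sum_k\Big|d_k-\int z^k\,d\mu\Big|^2+\lambda\|\mu\|\Big\}. \label{pen}
\end{equation}

Problem (\ref{bp}) is basis pursuit in a Fourier dictionary \cite{cd}. For $\Omega=\T$ it can be solved by semidefinite programming, and it recovers separated nodes exactly when there is no noise \cite{cf1}. It also underlies the gridless SPICE method for homoscedastic noise \cite{yx}. With noisy data one is advised to regularize. The results for (\ref{pen}) take $\lambda$ above the largest correlation of the noise with the dictionary, which is of order $\sigma\sqrt{\log n/n}$, and their bounds are proportional to $\lambda$ \cite{acg,dp,tbr}. In particular \cite{tbr} bounds the errors by $Cp\sigma\sqrt{\log n/n}$, and \cite{lt} obtains the Cram\'er--Rao rates up to $\sqrt{\log n}$ for large enough amplitudes. The logarithm remains if $\sigma$ is estimated jointly \cite{bcs}. Stability bounds such as those in \cite{cf2,woj} are proportional to a norm of the whole noise, and do not tend to zero here. The noise collector of \cite{mnpt} also absorbs the noise in additional columns, but these are random and incoherent with the design.

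We show that regularization is not needed. For $\Omega=\T$ and white Gaussian noise, the mass $\hat\xi_j$ and the centroid $\hat\theta_j$ of the solution of (\ref{bp}) near a node satisfy
$$|\hat\xi_j-\xi_j|=O\Big(\frac{\sigma}{\sqrt n}\Big),\qquad |\hat\theta_j-\theta_j|=O\Big(\frac{\sigma}{|\xi_j|\,n^{3/2}}\Big),$$
under the conditions of Theorems \ref{t1}--\ref{t3}. These rates are classical for maximum likelihood, and ESPRIT attains the frequency rate up to logarithms \cite{delz}. The new fact is that plain interpolation attains them. As far as we know, no bound tending to zero at a fixed noise level was available for (\ref{bp}), and no bound free of logarithms for (\ref{pen}) with any $\lambda$.

The proof uses the interpolating polynomials of \cite{cf2}, and measures the error as in \cite{cf2,tbr}. It has two new steps: a localization of the dual polynomial by a conjugate function, and a Gaussian inequality for gradients of convex functions. The use of conjugate functions and of analytic cut-off functions comes from the theory of Hardy spaces \cite{gar}. The Gaussian inequality rests on the change of variables studied in \cite{ram}.

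Section one derives a weighted inequality for the error, valid for every noise vector. Section two turns it into error bounds. Section three extracts amplitudes and frequencies from $\hm$.

\section{Dual form of the estimator}

Let $N=n-1$, let $\dist$ be arc length on $\T$, let $Z=\{z_1,\dots,z_p\}$, and let $\Delta$ be the least distance between two nodes ($\Delta=\infty$ if $p=1$). We assume throughout that
$$n\ge320,\qquad \Delta\ge10\pi/n,\qquad \lambda\ge0 .$$
We also assume that either $\Omega=\T$, in which case we put $\gamma=0$, or $\Omega$ contains $Z$ and the $m$-th roots of unity for some $m\ge n\log n$, in which case we put $\gamma=n/m$. The amplitudes are arbitrary. If the minimizer is not unique, $\hm$ is any measurable choice. The letters $c,C$, with or without subscripts, denote positive absolute constants.

A prime denotes the derivative with respect to $\theta$, where $z=e^{i\theta}$. We write $\langle f\rangle=\frac1{2\pi}\int f\,d\theta$ and $\|f\|_2^2=\langle|f|^2\rangle$. Let $\cP$ be the space of polynomials $g=\sum_{k=0}^Ng_kz^k$, and $\cB=\{g\in\cP:|g|\le1\mbox{ on }\Omega\}$. Bernstein's inequality $\|g'\|_\infty\le N\|g\|_\infty$ will be used without mention. We put
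$$\mu_0=\sum_j\xi_j\delta_{z_j},\qquad \kappa=\hm-\mu_0,\qquad \zeta(z)=\sum_{k=0}^N\bar\epsilon_kz^k,\qquad Df=\frac2Nf'-if .$$
In this section the only property of the continuous function $\zeta$ that matters is $\langle g\bar\zeta\rangle=\sum_kg_k\epsilon_k$ for $g\in\cP$.

\begin{lem}\label{l1}
There is $q\in\cB$ such that
\begin{equation}
q\hm=|\hm|,\qquad \int g\,d\kappa=\big\langle g\,\overline{(\zeta-n\lambda q)}\big\rangle\quad(g\in\cP). \label{dual}
\end{equation}
It attains the maximum in
\begin{equation}
\Phi(\zeta)=\max_{g\in\cB}\Big\{\Re\int g\,d\mu_0+\Re\langle g\bar\zeta\rangle-\frac{n\lambda}2\|g\|_2^2\Big\}. \label{Phi}
\end{equation}
Moreover $\|q\|_\infty\le3$, $\|Dq\|_\infty\le9$ and, as measures, $|\Re(Dq\,\hm)|\le9\pi\gamma|\hm|$.
\end{lem}
\pf If $\lambda>0$, define $q$ by $n\lambda\bar q_k=d_k-\int z^kd\hm$. The first order condition for (\ref{pen}) says that $q\in\cB$ and $q\hm=|\hm|$. If $\lambda=0$, the minimum in (\ref{bp}) is a norm of $d$ whose dual unit ball is $\cB$. Hence $\int q\,d\hm=\|\hm\|$ for some $q\in\cB$, and again $q\hm=|\hm|$. In both cases $\int z^kd\kappa=\epsilon_k-n\lambda\bar q_k$, which gives (\ref{dual}). The derivative at $q$ of the concave function in (\ref{Phi}), in the direction $g-q$, is $\Re\int(g-q)\,d\hm\le0$. So $q$ is a maximizer.

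On the support of $\hm$ we have $|q|=1$ and $\hm=\bar q|\hm|$. Therefore
$$\Re(Dq\,\hm)=N^{-1}(|q|^2)'\,|\hm| .$$
If $\Omega=\T$, then $\|q\|_\infty\le1$ and the derivative vanishes on the support. Otherwise $\|q\|_\infty\le1+(\pi N/m)\|q\|_\infty$ with $\pi N/m<2/3$, so $\|q\|_\infty\le3$ and $|(|q|^2)''|\le9N^2$. On each side of a support point there is another point, within $2\pi/m$, where $|q|\le1$. Taylor's formula gives $|(|q|^2)'|\le9\pi N^2/m$ at the support point. Finally $\|Dq\|_\infty\le3\|q\|_\infty$. \eop

We now define the error. Let $J(t,x)=\{z\in\T:\dist(z,t)\le x/N\}$ and $I_j=J(z_j,1)$. On such arcs $\theta$ denotes a continuous choice of the argument. Put
$$u_j=\hm(I_j)-\xi_j,\qquad v_j=N\int_{I_j}(\theta-\theta_j)\,d\hm,\qquad \omega(z)=\min\{1,N^2\dist(z,Z)^2\},$$
\begin{equation}
\cE=\omega|\hm|+\sum_j(|u_j|+|v_j|)\,\delta_{z_j},\qquad R(t)=\cE(J(t,5)),\qquad R_j=R(z_j). \label{err}
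\end{equation}
Outside the arcs $I_j$ the positive measure $\cE$ is the spurious mass $|\hm|$. On $I_j$ it records the error in the amplitude, the error in the first moment, and the spread of $\hm$ about the node. For smooth $f$, Taylor's formula gives
\begin{equation}
\Big|\int_{I_j}f\,d\kappa-f(z_j)u_j-\frac{f'(z_j)}Nv_j\Big|\le\frac{\max_{I_j}|f''|}{2N^2}\int_{I_j}\omega\,d|\hm| . \label{tay}
\end{equation}

Let $\cP_0\subset\cP$ be spanned by the powers $z^k$ with $N/12\le k\le11N/12$.

\begin{lem}\label{l2}
There are absolute constants $c_0\le1\le C_0$ and polynomials $q_0,q_1\in\cP_0$ such that, for every $j$,
$$q_0(z_j)\xi_j=|\xi_j|,\qquad |q_0|\le1-c_0\omega,$$
$$q_1(z_j)u_j=|u_j|,\qquad N^{-1}q_1'(z_j)v_j=|v_j|,\qquad \|q_1\|_\infty\le C_0 .$$
\end{lem}
\pf We use the following result \cite[Lemmas 2.4 and 2.7]{cf2}, based on \cite{cf1}. If $f\ge128$ is an integer and $\Delta\ge4\pi/f$, then for all unimodular $w_j$ there are trigonometric polynomials $g_0,g_1$, with frequencies in $[-f,f]$, such that
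$$g_0(z_j)=w_j,\qquad |g_0|\le1-c\min\{1,f^2\dist(\cdot,Z)^2\},$$
$$g_1(z_j)=0,\qquad g_1'(z_j)=fw_j,\qquad\|g_1\|_\infty\le C .$$
Take $f=\lceil0.4n\rceil$ and multiply by $z^{\lfloor N/2\rfloor}$, adjusting the phases $w_j$. The products belong to $\cP_0$. The first kind gives $q_0$. It also gives a polynomial bounded by one which has the values required of $q_1$. Its derivatives at the nodes need corrections of modulus at most $2N\le5f$. These are supplied by polynomials of the second kind, since every number in the unit disc is the mean of two unimodular numbers. \eop

The usual argument takes $g=q-q_0$ in (\ref{dual}) and bounds the error on the whole circle. To bound it near one point we would like to multiply $g$ by a weight, but the product is no longer in $\cP$. We repair this with the conjugate function of the weight.

Let $L\ge15$ be a constant to be fixed in Proposition \ref{p1}, and $\rho=e^{-L/N}$. Until $L$ is fixed, the other constants do not depend on it. Let $\cH$ be the class of functions
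\begin{equation}
\psi(z)=\int\frac{z+a}{z-a}\,d\nu(a), \label{her}
\end{equation}
where $\nu$ is a finite positive measure on the circle $|a|=\rho$. By Herglotz's theorem, $\cH$ contains every function which is holomorphic with positive real part in $\rho<|z|\le\infty$ and is real at infinity. On $\T$ we write $\psi=P+iQ$, with $P,Q$ real. Then $P\ge0$ and $\langle P\rangle=\psi(\infty)$.

For a single kernel $\psi=(z+a)/(z-a)$ we have
$$P=\frac{1-\rho^2}{|z-a|^2},\qquad|\psi'|=\frac{P}{\sinh(L/N)},\qquad\psi''=-i\psi\psi',\qquad|\psi|\le1+\frac{2N}L .$$
Hence every $\psi\in\cH$ satisfies
\begin{equation}
|\psi'|\le\frac NLP,\qquad|\psi''|\le\frac{3N^2}LP. \label{har}
\end{equation}
In particular $P$ varies by at most a factor two on each arc $J(t,5)$. Applying (\ref{tay}) to $Pg$, with $g\in\cP$, we obtain
\begin{multline}
\Big|\int Pg\,d\kappa-\sum_jP(z_j)\Big(g(z_j)u_j+\frac{g'(z_j)}Nv_j\Big)\Big|\\
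\le\|g\|_\infty\Big(2\int P\omega\,d|\hm|+\frac1L\sum_jP(z_j)|v_j|\Big), \label{tay2}
\end{multline}
and therefore $|\int Pg\,d\kappa|\le2\|g\|_\infty\int P\,d\cE$.

\begin{lem}\label{l3}
Let $\psi=(z+a)/(z-a)$ with $|a|=\rho$, and let $h\in\cP_0$, $\|h\|_\infty\le2$. There is $r\in\cP$ with $\|r\|_\infty\le C/L$ such that
$$g=P\,(q-h-r)+Q\,Dq$$
belongs to $\cP$.
\end{lem}
\pf Put $q^+=\sum_k(k/N)q_kz^k$, $q^-=q-q^+$ and $b=1/\bar a$. Then $Dq=i(q^+-q^-)$, and $\bar\psi=-(z+b)/(z-b)$ on $\T$. Thus
$$g=\frac{z+a}{z-a}\Big(q^+-\frac{h+r}2\Big)-\frac{z+b}{z-b}\Big(q^--\frac{h+r}2\Big).$$
It is enough that the two brackets vanish at $a$ and $b$ respectively. For $r=r_0+r_1z^N$ this means
$$r_0+a^Nr_1=2q^+(a)-h(a),\qquad \bar a^Nr_0+r_1=b^{-N}\big(2q^-(b)-h(b)\big).$$
The Schwarz--Pick inequality and the maximum principle give
$$2|q^+(a)|\le\frac{2\rho\,\|q\|_\infty}{N(1-\rho^2)}\le\frac3L,\qquad|h(a)|\le2\rho^{N/12}\le\frac{24}L .$$
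The right side of the second equation is the right side of the first, with $\bar a$ in place of $a$ and the reversed polynomials $z^Nq(1/z)$, $z^Nh(1/z)$ in place of $q,h$. It therefore obeys the same bound. Since $|a|^N=e^{-L}<1/2$, the system has a solution with $|r_0|+|r_1|\le C/L$. \eop

The added term $Q\,Dq$ acts both on $\kappa$ and on the noise. To describe the first action, let $\cF$ be the real measure
$$\cF=\sum_jF_j\delta_{z_j}+1_{\T\setminus\cup_jI_j}\,\Re(Dq\,\hm),\qquad F_j=\Re\int_{I_j}Dq\,d\kappa .$$
By (\ref{tay}) and Lemma \ref{l1},
\begin{equation}
|F_j|\le9\,\cE(I_j),\qquad|\cF|\le9\pi\gamma\,\cE\quad\mbox{outside }Z. \label{force}
\end{equation}
For $\Omega=\T$ the spurious mass thus makes no contribution to $\cF$. To describe the second action, put
$$A_\psi f=Q\,Df+\frac{Q'}Nf,\qquad W(\psi)=\Re\langle A_\psi q\;\bar\zeta\rangle,\qquad Y(\psi)=|W(\psi)|+\big\langle P\,(|\zeta|+n\lambda)\big\rangle .$$
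Integration by parts shows that $A_\psi$ is skew-adjoint: $\langle A_\psi f\;\bar g\rangle=-\langle f\,\overline{A_\psi g}\rangle$ for smooth $f,g$.

\begin{prop}\label{p1}
The absolute constant $L$ can be chosen so that, for every noise vector and every $\psi\in\cH$,
\begin{equation}
\int P\,d\cE\le C\,\Big|\int Q\,d\cF\Big|+C\,Y(\psi). \label{main}
\end{equation}
\end{prop}
\pf Suppose first that $\psi$ is a single kernel. Let $c_1=c_0/(2C_0+1)$ and $h=q_0-c_1q_1$, and take $r,g$ from Lemma \ref{l3}. We estimate the real parts of the two sides of the second identity in (\ref{dual}).

Since $q\hm=|\hm|$ and $|q(z_j)|\le1$,
\begin{align*}
\Re\int P(q-q_0)\,d\kappa&\ge\int P(1-|q_0|)\,d|\hm|+\sum_jP(z_j)\big(|\xi_j|-\Re\,q(z_j)\xi_j\big)\\
&\ge c_0\int P\omega\,d|\hm| .
\end{align*}
We add $c_1\Re\int Pq_1\,d\kappa$ and apply (\ref{tay2}) to it. As $c_0-2c_1C_0=c_1$ and $c_1C_0\le1$, we get
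$$\Re\int P(q-h)\,d\kappa\ge\Big(c_1-\frac1L\Big)\int P\,d\cE .$$
Next, $|\int Pr\,d\kappa|\le(C/L)\int P\,d\cE$. Furthermore
$$\Re\int Q\,Dq\,d\kappa-\int Q\,d\cF=\sum_j\Re\int_{I_j}(Q-Q(z_j))\,Dq\,d\kappa .$$
The $j$-th integrand vanishes at $z_j$. By (\ref{har}) its derivative of order $l=1,2$ is at most $CN^lP(z_j)/L$ on $I_j$. By (\ref{tay}) the sum has modulus at most $(C/L)\int P\,d\cE$. Fixing $L$ large enough, we conclude that
$$\Re\int g\,d\kappa\ge\frac{c_1}2\int P\,d\cE+\int Q\,d\cF .$$

On the other side, $g-A_\psi q=P(q-h-r)-Q'q/N$ has modulus at most $CP$. Also $\Re\langle A_\psi q\;\bar q\rangle=0$, because $A_\psi$ is skew-adjoint. Hence
$$\frac{c_1}2\int P\,d\cE\le-\int Q\,d\cF+W(\psi)+C\big\langle P\,(|\zeta|+n\lambda)\big\rangle .$$
Every term is real linear in $\psi$, and $q,\cE,\cF$ do not depend on $a$. Integration against $\nu$ extends the inequality to all of $\cH$, and (\ref{main}) follows. \eop

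\section{Conditions on the nodes and on the noise}

We start by bounding $Y(\psi)$. The function $Q$ decays only like the inverse of the distance, so taking absolute values in $W(\psi)$ costs a logarithm. Independence cannot be used to avoid this, because $q$ depends on the whole noise vector. We use instead the fact that $q$ is the gradient of a convex function.

\begin{lem}\label{l4}
Let $X$ be a standard Gaussian vector in a real Euclidean space, $\Psi$ a convex Lipschitz function, and $S$ an antisymmetric linear map. Then
$$E\exp\Big(X\cdot S\nabla\Psi(X)-\frac12|S\nabla\Psi(X)|^2\Big)\le1 .$$
\end{lem}
\pf Consider first a smooth strictly convex $\Psi$, not necessarily Lipschitz, and let $G(x)=x-S\nabla\Psi(x)$. If $G(x)=G(y)$, then $x-y=S(\nabla\Psi(x)-\nabla\Psi(y))$ is orthogonal to $\nabla\Psi(x)-\nabla\Psi(y)$. Strict convexity gives $x=y$, so $G$ is injective. If $H$ is the Hessian of $\Psi$, the Jacobian of $G$ is
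$$\det(I-SH)=\det(I-H^{1/2}SH^{1/2})\ge1,$$
since the nonzero eigenvalues of a real antisymmetric matrix are imaginary and occur in conjugate pairs. If $\varphi$ is the density of $X$, a change of variables gives $\int\varphi(G(x))\,dx\le1$. This is the assertion.

In general, mollify $\Psi$ at scale $\delta$ and add $\delta|x|^2$. As $\delta\to0$ the gradients converge wherever $\Psi$ is differentiable, hence almost everywhere. Fatou's lemma completes the proof. \eop

By \emph{white Gaussian noise} we mean that the $\epsilon_k$ are independent circular complex Gaussian variables with zero mean and $E|\epsilon_k|^2=\sigma^2$.

\begin{prop}\label{p2}
For every noise vector and every $\psi\in\cH$,
\begin{equation}
Y(\psi)\le n\lambda\,\psi(\infty)+11\,\langle|\psi|\,|\zeta|\rangle. \label{ydet}
\end{equation}
If the noise is white Gaussian and $\psi$ is deterministic, then for $x\ge0$
\begin{equation}
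\Pr\big\{Y(\psi)>(n\lambda+\sigma\sqrt n)\,\psi(\infty)+11\,x\,\sigma\|\psi\|_2\big\}\le3e^{-x^2}. \label{ygau}
\end{equation}
\end{prop}
\pf By Lemma \ref{l1} and (\ref{har}), $|A_\psi q|\le10|\psi|$. This gives (\ref{ydet}).

Give $\cP$ the real inner product $\Re\langle f\bar g\rangle$. Then $\zeta$ is Gaussian with covariance $(\sigma^2/2)I$. The function $\Phi$ in (\ref{Phi}) is convex and Lipschitz, and $q$ is a subgradient of it at $\zeta$. Thus $q=\nabla\Phi(\zeta)$ almost surely. The operator $A_\psi$ followed by the orthogonal projection on $\cP$ is antisymmetric. Lemma \ref{l4}, applied after rescaling to the real multiples of this operator, gives
$$E\,e^{yW(\psi)}\le\exp\big(y^2\sigma^2(10\|\psi\|_2)^2/4\big),\qquad y\in\mathbb{R}.$$
Hence $|W(\psi)|>10x\sigma\|\psi\|_2$ with probability at most $2e^{-x^2}$.

The variable $\langle P|\zeta|\rangle$ has mean at most $\sigma\sqrt n\,\psi(\infty)$, and it is Lipschitz in $\zeta$ with constant $\|\psi\|_2$. By Gaussian concentration it exceeds its mean by $x\sigma\|\psi\|_2$ with probability at most $e^{-x^2}$. \eop

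It remains to control $\int Q\,d\cF$. One way is to choose a function $\psi$ which is almost real at all the nodes. This needs no further separation.

\begin{teo}\label{t1}
Let $T\subset\T$ be a fixed set of $s\le n$ points which contains the nodes, and let $U=\bigcup_{t\in T}J(t,5)$.

(a) If the noise has zero mean and covariance matrix at most $\sigma^2I$, then
$$E\,\cE(U)\le Cs\Big(\lambda+\frac{\sigma}{\sqrt n}\log\frac{3n}s\Big).$$

(b) If the noise is white Gaussian, then for $x\ge0$
$$\Pr\Big\{\cE(U)>C\Big(s\lambda+(s+x\sqrt s)\frac\sigma{\sqrt n}\Big)\Big\}\le3e^{-x^2}.$$
In particular the solution of (\ref{bp}) satisfies $\;\frac1p\sum_jE\,R_j\le C\sigma/\sqrt n$.
\end{teo}
\pf Let $K\ge L$ be an absolute constant to be chosen. Define $\alpha\in(0,1]$ by $\cot(\alpha\pi/2)=K\gamma$, so that $1-\alpha\le K\gamma$, and put
$$\phi(z)=\frac KN\sum_{t\in T}\frac{z+\rho t}{z-\rho t},\qquad\psi=\Big(1+\frac1\phi\Big)^{-\alpha}.$$
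For $|z|>\rho$ we have $\Re\phi>0$, hence $\Re(1+1/\phi)>1$. Therefore $\psi\in\cH$ and $|\arg\psi|\le\alpha\pi/2$. The last inequality gives $\gamma|Q|\le P/K$.

The concavity of $\log\cos$ shows that $\Re(w^\alpha)\ge(\Re w)^\alpha$ when $\Re w>0$. Thus $\Re(1/\psi)\ge1$, which implies $|\psi|^2\le P\le1$ on $\T$. Since $\gamma\log N\le1$,
\begin{equation}
\|\psi\|_2^2\le\psi(\infty)\le\Big(\frac{Ks}N\Big)^\alpha\le\frac{Ks}N\,N^{K\gamma}\le Ke^K\frac sN. \label{size}
\end{equation}

At each $t\in T$ we have $\Re\phi(t)\ge(K/N)\coth(L/2N)\ge2K/L$. The derivative of $w^{-\alpha}$ has modulus at most one for $\Re w\ge1$, so $|\psi(t)-1|\le L/(2K)$. It follows that $P\ge1/4$ on $U$ and $|Q(z_j)|\le L/(2K)$. By (\ref{force}),
$$\Big|\int Q\,d\cF\Big|\le\frac{9L}{2K}\sum_j\cE(I_j)+\frac{9\pi}K\int P\,d\cE\le\frac{18L+9\pi}K\int P\,d\cE .$$
We fix $K$ so large that this term contributes at most half of the left side of (\ref{main}). Then
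\begin{equation}
\cE(U)\le4\int P\,d\cE\le C\,Y(\psi). \label{eu}
\end{equation}
Part (b) follows from (\ref{ygau}) and (\ref{size}). For its last assertion take $T=Z$ and note that the arcs $J(z_j,5)$ are disjoint.

For (a), let $1-\beta=1/\log(3n/s)$. As $|\psi|\le1$ and $|\arg\psi|\le\pi/2$,
$$\langle|\psi|\rangle\le\langle|\psi|^\beta\rangle\le\frac{\langle\Re\,\psi^\beta\rangle}{\cos(\beta\pi/2)}\le\frac{\psi(\infty)^\beta}{1-\beta}\le C\,\frac sn\log\frac{3n}s .$$
Since $E|\zeta(z)|\le\sigma\sqrt n$ for every $z\in\T$, (a) follows from (\ref{eu}) and (\ref{ydet}). \eop

With a larger separation we can bound the sum of the squared errors, and each error separately, with constants independent of $p$.

\begin{teo}\label{t2}
Let $\Omega=\T$ and let the noise be white Gaussian. There is an absolute constant $C_*$ with the following properties.

(a) If $\Delta\ge C_*/n$, then $\;E\sum_jR_j^2\le Cp\,(\lambda^2+\sigma^2/n)$. For $\lambda=0$ this is at most $C\cdot MSE_{LS}$.

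(b) If $\Delta\ge C_*\log(2p)/n$, then for every $t\in\T$ and $x\ge0$
\begin{equation}
\Pr\Big\{R(t)>C\Big(\lambda+(1+x)\frac\sigma{\sqrt n}\Big)\Big\}\le3e^{-x^2}. \label{point}
\end{equation}
\end{teo}
\pf Let $\psi_t=P_t+iQ_t=(z+\rho t)/(z-\rho t)$ and $X(t)=Y(\psi_t)/N$. We have $\psi_t(\infty)=1$ and
\begin{equation}
|\psi_t|^2\le\frac{4P_t}{1-\rho^2}\le4NP_t. \label{l2k}
\end{equation}
So $\|\psi_t\|_2\le2\sqrt N$, and by (\ref{ygau}) the tail bound (\ref{point}) holds for $X(t)$. Moreover $P_t\ge N/L$ on $J(t,5)$, and $\cF$ is carried by $Z$. Hence (\ref{main}) and (\ref{force}) give
\begin{equation}
R(t)\le\frac CN\Big|\sum_kQ_t(z_k)F_k\Big|+CX(t),\qquad|F_k|\le9R_k. \label{sys}
\end{equation}
Here $Q_t(t)=0$ and, for $0<|y|\le\pi$,
\begin{equation}
Q_t(te^{iy})=-\cot(y/2)\,\frac{\sin^2(y/2)}{\sin^2(y/2)+\sinh^2(L/2N)}. \label{conj}
\end{equation}

(a) By \cite[Theorem 1]{mv}, the matrix with entries $\csc((\theta_k-\theta_j)/2)$ for $k\ne j$, and zero diagonal, has spectral norm at most $2\pi/\Delta$. The same holds with $\cot$ in place of $\csc$, because that matrix is the mean of two conjugates of the first by diagonal unitary matrices. By (\ref{conj}),
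$$|Q_t(te^{iy})+\cot(y/2)|\le CN^{-2}|y|^{-3}.$$
The row and column sums of these remainders over the nodes are at most $CN^{-2}\Delta^{-3}\le C/\Delta$. So the matrix $(Q_{z_j}(z_k))$ has norm at most $C/\Delta$, and (\ref{sys}) gives
$$\Big(\sum_jR_j^2\Big)^{1/2}\le\frac C{n\Delta}\Big(\sum_jR_j^2\Big)^{1/2}+C\Big(\sum_jX(z_j)^2\Big)^{1/2}.$$
For large $C_*$ the first term is absorbed, and we take expectations of the squares.

(b) By (\ref{conj}), $|Q_t(z)|\le2/\dist(z,t)$. Thus (\ref{sys}) gives $R_j\le\sum_kM_{jk}R_k+CX(z_j)$, where $M$ is a deterministic nonnegative matrix with row sums at most $C\log(2p)/(n\Delta)$. For large $C_*$ these sums are at most $1/2$. By iteration, each $R_j$ is at most $C$ times a deterministic convex combination of the variables $X(z_k)$.

For arbitrary $t$ we have $\sum_k|Q_t(z_k)|\le CN$. Indeed the nearest node contributes at most $1+2N/L$, and the others at most $C\log(2p)/\Delta$. By (\ref{sys}), $R(t)$ is at most $C$ times a deterministic convex combination of $X(t)$ and the $X(z_k)$. Each of these variables satisfies $E\exp(cn(X-C\lambda)_+^2/\sigma^2)\le3$. By convexity so does the combination, and Markov's inequality gives (\ref{point}). \eop

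\noindent\underline{Remark 1}
The error on the whole circle is not small. For $\lambda=0$, taking $g=\zeta$ in (\ref{dual}) and using (\ref{tay}) gives $\cE(\T)\ge\|\zeta\|_2^2/\|\zeta\|_\infty$. For white Gaussian noise this is of order $\sigma\sqrt{n/\log n}$. So the theorems could not be deduced from a bound on the total error.

\noindent\underline{Remark 2}
The proof of Theorem \ref{t1}(a) also gives, for every noise vector,
$$\cE(U)\le Cs\Big(\lambda+\frac{\|\zeta\|_\infty}n\log\frac{3n}s\Big).$$
A damped term $\xi w^k$, $|w|<1$, can be counted as noise. It adds at most $|\xi|/(1-|w|)$ to $|\zeta|$, which is negligible compared with $\sigma\sqrt n$ as $n$ grows. Such terms are tolerated, but they are not estimated.

\section{Estimation of the parameters}

The quantities (\ref{err}) refer to the unknown nodes. To obtain an estimator we select the largest peaks of $\hm$, as in the third experiment of \cite{bl}. One exponential can be split among neighbouring atoms, so we pool them.

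Choose $t_1,\dots,t_p$ in turn, where $t_l$ maximizes $|\hm|(J(t,1))$ among the points $t$ at distance at least $5/N$ from those already chosen. Then put
\begin{equation}
\hat\xi_l=\hm(J(t_l,3)),\qquad\hat\theta_l=\Re\Big(\frac1{\hat\xi_l}\int_{J(t_l,3)}\theta\,d\hm\Big), \label{est}
\end{equation}
with $\hat\theta_l=\arg t_l$ if $\hat\xi_l=0$. The number $p$ is used only in this step, and $\sigma$ is never used. Differences of frequencies are taken modulo $2\pi$.

\begin{teo}\label{t3}
Let $\hm$ solve (\ref{bp}) with $\Omega=\T$, and let the noise be white Gaussian. There is an absolute constant $C_1$ such that, if
$$\Delta\ge\frac{C_*\log(2p)}n,\qquad\min_j|\xi_j|\ge C_1\sigma\sqrt{\frac{\log n}n},$$
then on an event $\mathcal{G}$ of probability at least $1-3/n$ the estimates (\ref{est}) can be labelled so that, for every $j$,
$$E\big[1_{\mathcal{G}}\,|\hat\xi_j-\xi_j|^2\big]\le C\,\frac{\sigma^2}n,\qquad E\big[1_{\mathcal{G}}\,|\hat\theta_j-\theta_j|^2\big]\le C\,\frac{\sigma^2}{|\xi_j|^2n^3}.$$
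If only $\Delta\ge10\pi/n$ is assumed, the same holds with $p\sigma$ in place of $\sigma$, both in the condition on the amplitudes and in the bounds.
\end{teo}
\pf Let $R_*=\sup_tR(t)$. Every arc $J(t,5)$ is covered by two such arcs centred at $n$-th roots of unity. By (\ref{point}) with $x^2=2\log n$, we have $R_*\le C\sigma\sqrt{\log n/n}$ on an event $\mathcal{G}$ of probability at least $1-3/n$. We choose $C_1$ so that $\min_j|\xi_j|>2R_*$ on $\mathcal{G}$, and we work on this event.

We have $|\hm|(I_j)\ge|\xi_j|-R_j>R_*$. An arc $J(t,1)$ which meets no $I_j$ has mass at most $R_*$. Suppose that $t_1,\dots,t_{l-1}$ lie within $2/N$ of distinct nodes. Any other node is admissible at step $l$. Hence $J(t_l,1)$ meets some $I_j$, and $\dist(t_l,z_j)\le2/N$. This node is a new one, since otherwise $t_l$ would be within $4/N$ of an earlier point. After relabelling we therefore have
$$I_j\subset J(t_j,3)\subset J(z_j,5),\qquad j=1,\dots,p.$$
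On $J(z_j,5)\setminus I_j$ the measures $\cE$ and $|\hm|$ coincide. Thus
$$|\hat\xi_j-\xi_j|\le R_j,\qquad\Big|\int_{J(t_j,3)}(\theta-\theta_j)\,d\hm\Big|\le\frac{5R_j}N .$$
As $|\hat\xi_j|\ge|\xi_j|/2$, it follows that $|\hat\theta_j-\theta_j|\le10R_j/(N|\xi_j|)$. Finally $E\,R_j^2\le C\sigma^2/n$ by (\ref{point}).

If only $\Delta\ge10\pi/n$, Theorem \ref{t1}(b) with $T=Z\cup\{t\}$ gives (\ref{point}) with $p\sigma$ in place of $\sigma$. The rest of the proof is unchanged. \eop

Both bounds have the order of the Cram\'er--Rao bounds. The condition on the amplitudes also has the natural order, because the largest of the $n$ independent Fourier coefficients of the noise is about $\sigma\sqrt{\log n/n}$.

When the noise is coloured, the usual choice of $\lambda$ in (\ref{pen}) is dictated by the highest peak of its spectrum. Problem (\ref{bp}) makes no such choice, and its error depends asymptotically only on the spectrum at the node.

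\begin{prop}\label{p3}
Let $\hm$ solve (\ref{bp}) with $\Omega=\T$. Fix distinct nodes and a polynomial $\chi(z)=\sum_{l=0}^M\chi_lz^l$. Let $\epsilon_k=\sum_l\chi_lw_{k+l}$, where $w$ is white Gaussian noise with unit variance. Then, for every $j$,
$$\limsup_{n\to\infty}\;\sup_{\xi\in\mathbb{C}^p}\;n\,E\,R_j^2\le C\,|\chi(z_j)|^2 .$$
\end{prop}
\pf In this proof the $O$ and $o$ terms may depend on $\chi$ and on the nodes, but not on $\xi$. Put $\zeta_0=\sum_{k=0}^{N+M}\bar w_kz^k$. The function $\zeta=\bar\chi\zeta_0$ satisfies $\langle g\bar\zeta\rangle=\sum_kg_k\epsilon_k$ for $g\in\cP$. So section one, and with it (\ref{sys}), holds with this $\zeta$. Since the nodes are fixed, (\ref{sys}) and (\ref{conj}) give, for large $n$,
$$R_j\le CX(z_j)+O(1/n)\sum_kX(z_k).$$
It is therefore enough to show that $E\,Y(\psi)^2\le Cn(|\chi(z_j)|^2+o(1))$ for $\psi=\psi_{z_j}$.

Here $P$ is a Poisson kernel, so $\langle P|\chi|^2\rangle\to|\chi(z_j)|^2$. By the Cauchy--Schwarz inequality, $E\langle P|\zeta|\rangle^2\le(n+M)\langle P|\chi|^2\rangle$. Furthermore $A_\psi(\chi q)=\chi A_\psi q+(2/N)Q\chi'q$, so that
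$$W(\psi)=\Re\langle A_\psi(\chi q)\,\bar\zeta_0\rangle-\frac2N\Re\langle Q\chi'q\,\bar\zeta_0\rangle .$$
By (\ref{l2k}) the last term has second moment $O(1)$, and
$$\|A_\psi(\chi q)\|_2^2\le CN\langle P|\chi|^2\rangle+O(1).$$
Almost surely $\chi q$ is the gradient of the convex function $\zeta_0\mapsto\Phi(\bar\chi\zeta_0)$ on the polynomials of degree at most $N+M$. As in Proposition \ref{p2}, Lemma \ref{l4} bounds the second moment of the first term by a constant times the right side of the last display. \eop

\section{Conclusions}

The minimum $l_1$ norm representation of noisy data in the Fourier dictionary spreads the noise around the circle. For separated nodes and white Gaussian noise, its peaks give amplitudes and frequencies at the Cram\'er--Rao rates, without a design matrix, a noise level or a regularization parameter. This explains, for undamped exponentials, why it is useful to read estimates from the noise coefficients as in \cite{bl}.

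The comparison with least squares at known nodes holds up to an absolute constant, which has not been optimized, and no dominance is claimed. The estimation of damped nodes is not covered, and neither are grids with a bounded oversampling factor. Both occur in the simulations of \cite{bl}. It also remains open whether the logarithms in Theorem \ref{t1}(a) and in the separation condition of Theorem \ref{t2}(b) are needed.

\end{document}
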